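# A Row-Splitting Proof of Perfect Separation for the Volume Ratio Criterion of Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract—** The volume ratio criterion of Bounded Component Analysis (BCA) separates bounded sources that need not be independent. Erdogan proved that its global maxima are exactly the perfect separators, provided that the mixing matrix has full column rank and the source samples include the vertices of their non-degenerate bounding box. This article gives a simpler proof under the same assumptions. When one row of the overall mapping is split into two parts with disjoint supports, both the determinant and the volume of the output box split additively, and the two resulting matrices cannot both be perfect separators. The theorem follows by induction and the triangle inequality for real numbers. The argument extends to groups of sources and to complex sources when the convex hull of the samples is a full-dimensional product with one factor for each group or complex source.

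**Index Terms—** Bounded Component Analysis, Blind Source Separation, Dependent Sources, Range, Identifiability.

## I. INTRODUCTION

Blind Source Separation (BSS) seeks to recover signals from mixtures produced by an unknown system. Most methods optimize a function of the separator outputs. The basic question about such a method is whether its optima really separate the sources.

For bounded sources, a natural choice is a function of the output ranges. Pham [1] obtained a range-based criterion for independent sources. Vrins, Lee and Verleysen [2] studied source extraction by range minimization, and Pham and Vrins [3] showed that the simultaneous criterion has no spurious local maxima. Cruces [4] introduced BCA, in which independence is replaced by a product structure of the convex support. Erdogan [5] then gave a deterministic formulation based on the ratio of two volumes. His main result [5, Theorem 1] identifies its global maxima when the samples contain the vertices of their bounding box. Later, Tatli and Erdogan [6] and Hu and Huang [7] analyzed related determinant criteria under weaker scattering conditions, which we do not treat here.

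The proof in [5] expresses the output ranges as row $\ell_1$-norms of a rescaled matrix. It then applies Hadamard's inequality, compares the $\ell_2$- and $\ell_1$-norms, and combines the two equality conditions.

In this article, we prove the same theorem without these steps. The proof rests on two observations:

- Dividing the sources of one output into two sets divides both the determinant and the box volume into two summands.
- At most one of the two resulting matrices is a perfect separator, because $p-1$ outputs of a perfect separator determine the source in the remaining output.

The facts behind the first observation are known. Additivity of the range underlies [1]–[3], and linearity of the determinant in one row is a standard device in volume optimization algorithms such as [8]. Our contribution is the induction that combines them, which proves optimality and excludes all other maxima at once.

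Section II describes the model. Section III contains the proof and two extensions, and Section IV treats complex signals. Section V compares the proof with other routes to the theorem, and Section VI concludes.

*Notation:* $\mathbf G_{m,:}$ is row $m$ of $\mathbf G$, $\mathbf e_j$ is the $j$th standard basis vector, and $\operatorname{conv}$ denotes the convex hull. The support of a vector is the set of positions of its nonzero entries.

## II. BOUNDED COMPONENT ANALYSIS SETUP

We use the model of [5].

- The source samples are $S=\{\mathbf s(1),\dots,\mathbf s(L)\}\subset\mathbb R^p$.
- The mixtures are $\mathbf y(k)=\mathbf H\mathbf s(k)$, where $\mathbf H\in\mathbb R^{q\times p}$ has rank $p$.
- A separator $\mathbf W\in\mathbb R^{p\times q}$ produces the outputs $\mathbf z(k)=\mathbf G\mathbf s(k)$, where $\mathbf G=\mathbf W\mathbf H$. They form the set $Z_{\mathbf G}$.

Since $\mathbf H$ has a left inverse, every $p\times p$ matrix $\mathbf G$ arises from some $\mathbf W$. We therefore optimize over $\mathbf G$.

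We call $\mathbf G$ a *perfect separator* if it has exactly one nonzero entry in each row and each column. Equivalently, $\mathbf G=\mathbf D\mathbf P$, with $\mathbf D$ invertible diagonal and $\mathbf P$ a permutation matrix.

## III. ROW-SPLITTING APPROACH FOR BOUNDED COMPONENT ANALYSIS

### A. Geometric Objects

The criterion compares two objects attached to the outputs.

- **Bounding hyper-rectangle.** This is the smallest axis-parallel box containing $Z_{\mathbf G}$. Its volume is
$$
V(\mathbf G)=\prod_{m=1}^p\rho(\mathbf G_{m,:}),\qquad
\rho(\mathbf g)=\max_{\mathbf s\in S}\mathbf g\mathbf s-\min_{\mathbf s\in S}\mathbf g\mathbf s .
$$
- **Principal hyper-ellipsoid.** If $\hat{\mathbf R}$ is the sample covariance of the sources, this is the ellipsoid defined by the output covariance $\mathbf G\hat{\mathbf R}\mathbf G^T$. Its volume is $C_p\sqrt{\det(\mathbf G\hat{\mathbf R}\mathbf G^T)}$, where $C_p$ is the volume of the unit ball.

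The ratio of the two volumes is
$$
J_1(\mathbf G)=c\,\frac{|\det\mathbf G|}{V(\mathbf G)},\qquad c=C_p\sqrt{\det\hat{\mathbf R}} . \tag{1}
$$

**Assumption (A1):** The bounding hyper-rectangle of $S$ has positive side lengths, and all its vertices belong to $S$.

Under (A1), no nonzero linear function is constant on $S$. Hence $c>0$, and $\rho(\mathbf g)>0$ for $\mathbf g\ne\mathbf 0$. Thus (1) is defined exactly when $\mathbf G$ has no zero row. We consider all such matrices, including the singular ones.

### B. Global Maxima of the Volume Ratio

**Theorem 1** (Erdogan [5]). *If $\mathbf H$ has full column rank and (A1) holds, then the global maxima of $J_1$ are exactly the perfect separators.*

*Proof:* Let $\mathbf a$ and $\mathbf b$ be row vectors with disjoint supports. Since $\mathbf a\mathbf s$ and $\mathbf b\mathbf s$ involve different coordinates, some vertex maximizes both over the source box, and some vertex minimizes both. These vertices are samples by (A1), so
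$$
\rho(\mathbf a+\mathbf b)=\rho(\mathbf a)+\rho(\mathbf b). \tag{2}
$$

A perfect separator only reorders and rescales the sources, so it satisfies $V(\mathbf G)=|\det\mathbf G|\,V(\mathbf I)$. By (1), it suffices to show that every other $\mathbf G$ satisfies
$$
V(\mathbf G)>|\det\mathbf G|\,V(\mathbf I). \tag{3}
$$

We use induction on the number of nonzero entries. If each row has only one, then, as $\mathbf G$ is not perfect, two rows are proportional. Thus $\det\mathbf G=0$ and (3) holds.

Otherwise, write some row as $\mathbf a+\mathbf b$, with $\mathbf a,\mathbf b$ nonzero and of disjoint supports. Replace that row by $\mathbf a$ or by $\mathbf b$ to obtain $\mathbf G_a$ and $\mathbf G_b$. Each is either perfect or, by induction, satisfies (3). They are not both perfect, since their $p-1$ common rows would then leave the same single source for $\mathbf a$ and for $\mathbf b$. Therefore, by (2) and the linearity of the determinant in a row,
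$$
V(\mathbf G)=V(\mathbf G_a)+V(\mathbf G_b)
>\big(|\det\mathbf G_a|+|\det\mathbf G_b|\big)V(\mathbf I)
\ge|\det\mathbf G|\,V(\mathbf I).\qquad\blacksquare
$$

*Remarks:*

- The proof of the main theorem is now complete. Nothing below is needed for it.
- The induction needs only "$\ge$" in (2). We use this for complex sources in Section IV.

### C. Extension to Other Box Measures

Let $\hat{\mathcal R}(Z_{\mathbf G})$ be the vector of output ranges. The reference [5] also introduces the criteria
$$
J_{2,r}(\mathbf G)=c\,\frac{|\det\mathbf G|}{\|\hat{\mathcal R}(Z_{\mathbf G})\|_r^{\,p}},
$$
and analyzes $r=1,2,\infty$. Its reduction to Theorem 1 works for every $r$.

**Corollary 1.** *Under the assumptions of Theorem 1, and for $1\le r\le\infty$, the global maxima of $J_{2,r}$ are exactly the perfect separators whose output ranges are all equal.*

*Proof:* We have $V(\mathbf G)\le p^{-p/r}\|\hat{\mathcal R}(Z_{\mathbf G})\|_r^p$, with equality exactly when the ranges are equal. For finite $r$ this is the arithmetic-geometric mean inequality, and for $r=\infty$ it is immediate. Hence
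$$
J_{2,r}(\mathbf G)\le p^{-p/r}J_1(\mathbf G)\le p^{-p/r}J_1(\mathbf I).
$$
Both steps are equalities precisely for the stated matrices. Such matrices exist, since each source can be divided by its range. $\blacksquare$

### D. Extension to Groups of Sources

Partition the sources into groups $I_1,\dots,I_d$, and allow the support within each group to have any shape.

**Assumption (A2):** $\operatorname{conv}S=K_1\times\dots\times K_d$, where each $K_i\subset\mathbb R^{I_i}$ has nonempty interior.

Call $\mathbf G$ *unmixed* if each of its rows is supported in a single group, and a *group separator* if it is also invertible. The next result is an analogue, for bounded sources, of the separation principle for independent subspaces [9], [10].

**Theorem 2.** *If $\mathbf H$ has full column rank and (A2) holds, then $J_1$ attains its maximum, and every global maximum is a group separator.*

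*Proof:* As before, $c>0$, and $V>0$ on matrices without zero rows. A linear function has the same extreme values on $S$ as on $\operatorname{conv}S$. Thus (2) holds whenever no group meets the supports of both $\mathbf a$ and $\mathbf b$.

The function $J_1$ is continuous and invariant under positive row scalings, and the unmixed matrices with unit rows form a compact set. Hence $J_1$ has a maximum $J^*>0$ over the unmixed matrices. Group separators therefore satisfy $J^*V(\mathbf G)\ge c|\det\mathbf G|$. It suffices to show that every other $\mathbf G$ satisfies this inequality strictly.

Again we use induction on the number of nonzero entries. If $\mathbf G$ is unmixed, it is singular and the claim holds. Otherwise, split some row into a nonzero part $\mathbf a$ inside a group $I_i$ and a nonzero part $\mathbf b$ outside it.

A group separator has at most $|I_j|$ rows supported in each $I_j$, by linear independence. Since it has $p$ rows in all, it has exactly that many. But $\mathbf G_a$ has one more row supported in $I_i$ than $\mathbf G_b$, so they are not both group separators. By induction,
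$$
J^*V(\mathbf G)\ge J^*V(\mathbf G_a)+J^*V(\mathbf G_b)
>c|\det\mathbf G_a|+c|\det\mathbf G_b|\ge c|\det\mathbf G|.\qquad\blacksquare
$$

## IV. EXTENSION TO COMPLEX SIGNALS

Now let the sources, $\mathbf H$ and $\mathbf W$ be complex. The criterion $Jc_1$ of [5] is, up to a constant, the volume ratio of the $2p$ real and imaginary parts of the outputs. Let $\rho_R(\mathbf g)$ and $\rho_I(\mathbf g)$ be the ranges of $\operatorname{Re}(\mathbf g\mathbf s)$ and $\operatorname{Im}(\mathbf g\mathbf s)$ on $S$, and put $\sigma=\sqrt{\rho_R\rho_I}$. As a real linear map, $\mathbf G$ has determinant $|\det\mathbf G|^2$. Consequently,
$$
\sqrt{Jc_1(\mathbf G)}=c'\,\frac{|\det\mathbf G|}{\prod_{m=1}^p\sigma(\mathbf G_{m,:})}, \tag{4}
$$
where $c'$ does not depend on $\mathbf G$.

**Theorem 3.** *Suppose that $\mathbf H$ has full column rank and $\operatorname{conv}S=K_1\times\dots\times K_p$, where each $K_j\subset\mathbb C$ has nonempty interior. Then the global maxima of $Jc_1$ are exactly the complex perfect separators for which, for every $j$, the phase $\theta_j$ of the nonzero entry in column $j$ minimizes the area of the bounding rectangle of $e^{\mathrm i\theta}K_j$ over $\theta$.*

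*Proof:* Since $\operatorname{conv}S$ has nonempty interior, $c'>0$ and $\sigma(\mathbf g)>0$ for $\mathbf g\neq\mathbf 0$. For disjoint supports, both $\rho_R$ and $\rho_I$ satisfy (2). The Cauchy–Schwarz inequality then gives $\sigma(\mathbf a+\mathbf b)\ge\sigma(\mathbf a)+\sigma(\mathbf b)$.

The proof of Theorem 2 now applies to (4), with $\sigma$ in place of $\rho$ and one complex source in each group. Thus the maximum is attained, and only at perfect separators. At a perfect separator, (4) equals $c'/\prod_j\sigma(e^{\mathrm i\theta_j}\mathbf e_j^T)$. Finally, $\sigma(e^{\mathrm i\theta}\mathbf e_j^T)^2$ is the area in the statement. $\blacksquare$

If $K_j$ is an axis-parallel rectangle with sides $x$ and $y$, this area is $xy+(x^2+y^2)|\sin\theta\cos\theta|$. The optimal phases are then the multiples of $\pi/2$, which recovers [5, Eq. (70)].

## V. ADVANTAGE OF THE ROW-SPLITTING APPROACH

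We compare the proof of Theorem 1 with the three shortest alternatives known to us.

- **Hadamard's inequality.** The proof in [5] needs a closed formula for the ranges, a determinant inequality, a norm comparison, and the equality cases of both. Row splitting uses none of these. It also covers Theorem 2, where the $\ell_1$ formula for the ranges is no longer valid.

- **Volume inclusion.** The reference [5] observes that the output box contains the image of the source box, which gives the non-strict form of (3). It indicates the equality case geometrically and defers the formal proof to the Hadamard argument. Completing this route takes two further steps: showing that equal volumes force the two sets to coincide, and classifying the linear maps between axis-parallel boxes. Row splitting gives strictness within the induction, and uses the box volume only as a product of $p$ numbers.

- **Full expansion.** Given the range formula, Hadamard's inequality can be replaced by the classical bound $|\det\mathbf Q|\le\operatorname{per}|\mathbf Q|\le\prod_m\sum_j|Q_{mj}|$ (see [11] for permanents). This is the closest relative of our proof. Splitting until every row has one entry reproduces it, and we claim no new matrix inequality. The expansion compares a sum over $p!$ permutations with a sum over $p^p$ maps, and then determines when all the extra terms vanish. A single split into two terms makes the range formula, both expansions and this last step unnecessary.

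## VI. CONCLUSION

We proved the perfect separation theorem of [5], under its original assumptions, from the additivity of the range and of the determinant. The only inequality invoked is $|x+y|\le|x|+|y|$. When the sample hull is a full-dimensional product of the corresponding factors, the same induction also separates groups of sources and complex sources with non-rectangular supports.

## REFERENCES

[1] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, pp. 363–375, 2000.

[2] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, no. 3, pp. 809–822, 2007.

[3] D.-T. Pham and F. Vrins, "Discriminacy of the minimum range approach to blind separation of bounded sources," *Proc. ESANN*, pp. 377–382, 2006.

[4] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Trans. Signal Process.*, vol. 58, pp. 2141–2154, 2010.

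[5] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Trans. Signal Process.*, vol. 61, no. 22, pp. 5730–5743, 2013.

[6] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:2202.09638.

[7] J. Hu and K. Huang, "Identifiable bounded component analysis via minimum volume enclosing parallelotope," *Proc. IEEE ICASSP*, 2023.

[8] T.-H. Chan, C.-Y. Chi, Y.-M. Huang, and W.-K. Ma, "A convex analysis-based minimum-volume enclosing simplex algorithm for hyperspectral unmixing," *IEEE Trans. Signal Process.*, vol. 57, no. 11, pp. 4418–4432, 2009.

[9] J.-F. Cardoso, "Multidimensional independent component analysis," *Proc. IEEE ICASSP*, vol. 4, pp. 1941–1944, 1998.

[10] Z. Szabó, B. Póczos, and A. Lőrincz, "Separation theorem for independent subspace analysis with sufficient conditions," arXiv:math/0603535, 2006.

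[11] H. Minc, *Permanents*, Addison-Wesley, 1978.
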